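# How Small Can the Variance of a Private Stratified Survey Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Pasupathy and Awan (2025) optimize the allocation of a stratified sample whose respondents add noise to their answers. We optimize the privacy mechanism and the estimator as well, keeping their local and central guarantees. For a stratum with $n\ge 6$ respondents, responses in $[0,1]$, variance at most $\sigma^2$ and nominal budget $\ell$, the smallest worst-case variance of an unbiased estimator is, up to universal constants,

$$\frac1n\Big[K\sigma^2+\frac{2e^\ell}{(e^\ell-1)^2}\Big].$$

The factor $K$ is explicit, and it is the exact asymptotic constant when the first term dominates. It equals $J$ at $\sigma^2=e^{-(1-3^{-J})\ell}$, is linear in $\log\sigma$ between these points, and grows like $\log_3\ell$ at $\sigma^2=e^{-\ell}$. A mechanism that samples blocks of binary digits attains it, improving on the best additive-noise design by a factor of up to $e^{\ell/3-o(\ell)}$. A heat-flow inequality shows that no one-round survey does better. With optimal mechanisms, Neyman allocation is asymptotically optimal.

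## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what a release reveals about one person. A survey can provide it in two ways at once. Respondents randomize their answers, which protects them from the data collector. The sample is also kept secret, which strengthens their protection against outsiders.

Chen, Pasupathy and Awan (2025), henceforth CPA, turn this into a design problem. If $n_i$ of the $N_i$ members of stratum $i$ are sampled, a central guarantee of $\epsilon$ permits the nominal local budget

$$\ell_i=\log\big(1+(e^\epsilon-1)N_i/n_i\big).\tag{1}$$

CPA add Laplace, Discrete Laplace or Truncated-Uniform-Laplace (TuLap) noise, average the reports, and choose the $n_i$ to minimize the variance. In their main example, the classical allocation of Neyman (1934) has up to four times the optimal variance.

This model leads to an unusual regime of local privacy. Sampling fractions are small, so the budgets $\ell_i$ are large. Strata are built to be homogeneous, so their variances are small relative to the range. In CPA's main example, proportional allocation gives $\ell\approx5.7$ at $\epsilon=1$ and $\ell\approx15.1$ at $\epsilon=10$, and the smallest variance is about $e^{-10.1}$.

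We determine how far their designs can be improved. Table 1 shows the answer when $\sigma^2$ is a power of $e^{-\ell}$.

| $\sigma^2$ | $e^{-2\ell/3}$ | $e^{-5\ell/6}$ | $e^{-8\ell/9}$ | $e^{-26\ell/27}$ | $e^{-\ell}$ |
|---|---|---|---|---|---|
| Laplace noise, averaged (order) | $e^{2\ell/3}/\ell^2$ | $e^{5\ell/6}/\ell^2$ | $e^{8\ell/9}/\ell^2$ | $e^{26\ell/27}/\ell^2$ | $e^{\ell}/\ell^2$ |
| Best additive noise, averaged (order) | $1$ | $e^{\ell/6}$ | $e^{2\ell/9}$ | $e^{8\ell/27}$ | $e^{\ell/3}$ |
| **Best one-round survey (exact)** | $1$ | $7/4$ | $2$ | $3$ | $\sim\log_3\ell$ |

*Table 1: Worst-case variance divided by the non-private variance $\sigma^2/n$, for large $\ell$ and $n$.*

**Contributions:**

- We prove a lower bound for all one-round mechanisms. It applies to unbiased estimators at every sample size and to arbitrary estimators in large samples.
- We construct a mechanism and an exactly unbiased estimator that match the bound, including its leading constant.
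- We find the optimal stratified variance objective up to universal constants, and show that Neyman allocation is asymptotically optimal.
- We show that a second round removes the factor $K$. Interaction therefore helps by an unbounded factor in estimating a bounded scalar mean with known variance.

**Organization:** Section 2 gives background and Section 3 states the problem. Section 4 presents the results and the algorithm, with proof sketches. Section 5 compares them with other designs, and Section 6 discusses limitations. Full proofs are in the appendix.

**Related Work:** The additive noise of least variance is the staircase noise of Geng and Viswanath (2016), with variance $\Theta(e^{-2\ell/3})$ for large $\ell$. Rounding followed by randomized response, as in Balle et al. (2019), has the same order. For worst-case data, unbiased estimation reduces to averaging unbiased reports (Asi et al., 2022), and Park et al. (2026) solve the resulting scalar problem exactly for $\ell\le0.712$. Our results show that averaging is far from optimal under a variance bound.

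Duchi et al. (2018) give minimax rates under moment conditions at small budgets. Gaboardi et al. (2019) and Joseph et al. (2019) treat Gaussian data with unknown location. Wei et al. (2024) use a first round to fit the mechanism to the distribution. Rohde and Steinberger (2020) show that one round is rate-optimal for linear functionals on convex models. A class defined by a variance bound is not convex.

The closest construction is that of Miao (2026), who uses dyadic periodic residues, refined at the decoder, to show that interaction is unnecessary for order-optimal one-bit mean estimation; see also Lau and Scarlett (2026). Our Lemma A.3 is a decomposition of this kind, and we do not claim that idea. Modulo quantization with side information appears in Mayekar et al. (2021), and sampling single binary digits in Cormode and Markov (2021). What is new in our construction is the choice of blocks, which yields the exact constant.

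Fisher information under local privacy is studied by Barnes et al. (2020). Our lower bound builds on the computation behind de Bruijn's identity (Stam, 1959) and on the one-dimensional inequality of Li and Yau (1986).

## 2 Background

**Definition 1 (Differential privacy).** A mechanism $R$ is *locally $\ell$-DP* if $R(A\mid y)\le e^\ell R(A\mid y')$ for all inputs $y,y'$ and measurable sets $A$. A release is *centrally $\epsilon$-DP* if the same inequality holds, with $e^\epsilon$, for any two populations that differ in one response.

**Lemma 2 (Subsampling: Balle et al., 2018).** An $\ell$-DP mechanism applied to a secret sample of $n$ out of $N$ people, drawn uniformly without replacement, is centrally $\log(1+\frac nN(e^\ell-1))$-DP.

Strata are public and disjoint, so the budgets (1) make the whole survey centrally $\epsilon$-DP.

Throughout, $L=e^\ell$, and $C$ is a universal constant that may change between occurrences. *Random rounding* moves a number to one of its two neighboring grid points while preserving its mean.

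*Randomized response* on $m$ symbols (Warner, 1965, for $m=2$) uses the parameter $\lambda=m/(L-1)$. It reports the true symbol with probability $1/(1+\lambda)$ and a uniform symbol otherwise. Its largest likelihood ratio is at most $1+m/\lambda=L$, so it is locally $\ell$-DP.

**Lemma 3.** Let $\phi$ be a function of the symbol, $\bar\phi$ its uniform average, and $Z$ the randomized response to $x$. Then $\hat\phi=(1+\lambda)\phi(Z)-\lambda\bar\phi$ has mean $\phi(x)$ and variance at most $4\lambda(1+\lambda)\|\phi\|_\infty^2$.

*Proof.* The mean is immediate. For the variance, use $\operatorname{Var}\phi(Z)\le E(\phi(Z)-\phi(x))^2\le4\|\phi\|_\infty^2\lambda/(1+\lambda)$. ∎

## 3 Problem Setup

There are $k$ strata with population shares $W_i=N_i/N$, and the total sample size is $\eta=\sum n_i$. As in CPA's variance formulas, sampled responses are independent. Those in stratum $i$ have a law $P_i\in\mathcal P(\sigma_i)$ with mean $\mu_i$, where

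$$\mathcal P(\sigma)=\{P\text{ on }[0,1]:\operatorname{Var}(P)\le\sigma^2\},\qquad 0<\sigma\le\tfrac12 .$$

The designer knows $\sigma_i$ but not $\mu_i$.

**Definition 4 (One-round survey).** Each respondent in stratum $i$ applies a locally $\ell_i$-DP mechanism with a standard Borel output space. The mechanism may depend on the stratum, the position in the sample and a public seed, but not on other reports. An estimator is any function of the reports and the seed. It is *unbiased* if it is unbiased for all laws on $[0,1]$.

Every such survey has both of CPA's guarantees. For a single stratum, define

$$V_n(\sigma,\ell)=\inf\ \sup_{P\in\mathcal P(\sigma)}n\operatorname{Var}_P(\hat\mu),$$

where the infimum is over one-round surveys and unbiased estimators.

To state the answer, let $\kappa(\beta)=1$ for $\beta\ge1/3$, and let

$$\kappa(\beta)=J+\tfrac32\,(1-3^J\beta)\qquad\text{for }3^{-J-1}<\beta\le3^{-J},\quad J=1,2,\dots$$

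On $(0,1/3]$, this is the linear interpolation of $\log_3(1/\beta)$ between powers of three. Put

$$b_0=\max\{1,\log(L\sigma^2)\},\qquad K=K(\sigma,\ell)=\kappa(b_0/\ell),\qquad\gamma^2=\gamma^2(\ell)=\frac{2L}{(L-1)^2}.$$

The quantity $\gamma^2$ is the variance of Discrete Laplace noise of sensitivity one.

## 4 Theoretical Results and Algorithm

### 4.1 The Optimal Variance

**Theorem 5 (Optimal variance).**

(a) For all $n\ge6$, $\ell>0$ and $0<\sigma\le\frac12$,
$$\tfrac18\,(K\sigma^2+\gamma^2)\le V_n(\sigma,\ell)\le C\,(K\sigma^2+\gamma^2).$$

(b) Suppose that $\ell\to\infty$, $KL\sigma^2\to\infty$ and $n/K\to\infty$. Then
$$V_n(\sigma,\ell)=(1+o(1))\,K\sigma^2 .$$

(c) If in addition $n\sigma^2/K\to\infty$, then the minimax mean squared error over all one-round surveys and all estimators is $(1+o(1))K\sigma^2/n$.

When $\ell\to\infty$, the condition $KL\sigma^2\to\infty$ holds for every $\sigma^2\ge e^{-\ell}$. The condition $n/K\to\infty$ is mild, since $K=O(\log\ell)$. The theorem follows from the next two results.

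### 4.2 The Lower Bound

**Theorem 6 (Lower bound).** Consider any one-round survey of $n$ respondents with budget $\ell$, and take suprema over $\mathcal P(\sigma)$.

(i) Every unbiased estimator satisfies $\sup\operatorname{Var}(\hat\mu)\ge(\sigma^2+\gamma^2/2)/n$.

(ii) Let $b_0\le b\le\ell/3$ and $\kappa=\kappa(b/\ell)$. Every unbiased estimator satisfies the first inequality below, and every estimator satisfies the second:

$$\sup\operatorname{Var}(\hat\mu)\ge\Big(1-\frac{21}b\Big)\frac{\kappa\sigma^2}{n},\qquad \sup E(\hat\mu-\mu)^2\ge\Big(1-\frac{21}b\Big)\frac{\kappa\sigma^2}{n+\pi^2\kappa/\sigma^2}.$$

*Proof Sketch.* The hard population has a random center and rare Gaussian deviations at all scales between $\sigma$ and $1$. The likelihood of a report, smoothed at successive scales, solves the heat equation. Privacy puts a floor under this likelihood, and the floor hides the rare large deviations whenever the report resolves many finer scales. A potential function along the heat flow shows that a report carries information about little more than a fraction $1/\kappa$ of the variance.

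### 4.3 An Algorithm That Attains the Bound

Suppose a respondent applies randomized response to $w$ consecutive binary digits, starting at position $t$. The noise variance is about $2^{w-2t}/L$. It stays below $L^{\beta-1}$ as long as $w\le2t+\beta\log_2L$. Each block can therefore be three times as long as the previous one. About $\log_3(1/\beta)$ blocks cover all the digits that matter, and the sample must be divided among them.

For the precise construction, fix $\beta\in(0,1/3]$ and an integer $M\ge2$, and set

$$B=M+\tfrac\beta2\log_2L,\qquad D=3M+\tfrac12\log_2L .$$

Then $\beta\le B/D\le1/3$. Choose $J$ with $3^{-J-1}<B/D\le3^{-J}$, and let $\xi=\frac32(1-3^JB/D)$. Define

$$t_j=(3^j-1)B+j\quad(0\le j<J),\qquad t_J=\tfrac D3-B+J-1,\qquad t_{J+1}=D-B+J-1 .$$

There are $J+1$ weighted windows:

- For $0\le j\le J-2$, the window $T_j=[t_j,t_{j+1})$ has weight $w_j=1$.
- The window $T_{J-1}=[t_{J-1},t_J)\cup A$ has weight $w_{J-1}=1$. Here $A$ is a uniformly placed arc that covers a fraction $1-\xi$ of $[t_J,t_{J+1})$, viewed as a circle.
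- The window $T_J=[t_J,t_{J+1})$ has weight $w_J=\xi$.

The weights sum to $\kappa'=\kappa(B/D)\le\kappa(\beta)$. Window $j$ is used with probability

$$p_j=\Big(1-\frac1M\Big)\frac{w_j}{\kappa'}+\frac1M\cdot\frac{2^{-j}}{2-2^{-J}} .$$

Let $h_i=2^{2-i}$ and $d=\lfloor t_{J+1}\rfloor-M\ge2$. *Digit $i$* of $y$ is $\lfloor y/h_i\rfloor \bmod 2$.

> **Algorithm 1: Digit Sampling**
>
> **Input:** a response $y\in[0,1]$.
>
> 1. Randomly round $y$ to $\tilde y\in h_d\mathbb Z\cap[0,1]$.
> 2. Independently draw $F\sim(p_j)$, the arc $A$, and $U\sim\text{Uniform}[0,M]$.
> 3. Set $S=\{i\in\{0,\dots,d-1\}:i+U\in T_F\}$.
> 4. Apply randomized response to the string of digits of $\tilde y$ indexed by $(S+1)\cup(S+2)$, treated as one symbol.
>
> **Output:** the report $Z$, consisting of $F$, $S$ and the randomized string.

The pair $(F,S)$ is independent of $y$, so the algorithm is locally $\ell$-DP.

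**Theorem 7 (Digit sampling).** For each $\delta\in(0,1]$ there are constants $M$ and $C_\delta\ge1$ with the following property. For all $\ell\ge1$ and $\beta\in(0,1/3]$, Algorithm 1 has decoders $g_c$ such that, for all $y,c\in[0,1]$,

$$E[g_c(Z)\mid y]=y,\qquad E[(g_c(Z)-c)^2\mid y]\le(1+\delta)\,\kappa(\beta)\,(y-c)^2+C_\delta L^{\beta-1}.$$

*Proof Sketch.* Write $y-c$ as a sum of terms, each depending on two adjacent digits and vanishing when $y$ is close to $c$ at that scale. Estimate this sum with the weights of Horvitz and Thompson (1952). The shift $U$ makes it unlikely that the leading terms fall in different windows.

The center $c$ enters only at the decoding stage. It can therefore be computed from other reports after data collection has ended.

### 4.4 The Optimal Allocation

Let $\mathcal V(n_1,\dots,n_k)$ be the smallest worst-case variance of an unbiased estimator of $\sum\alpha_i\mu_i$, over one-round surveys with the budgets (1).

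**Theorem 8 (Stratified surveys).**

(a) For all weights $\alpha_i$ and all allocations with $6\le n_i\le N_i$, the value $\mathcal V$ lies between $1/8$ and $C$ times
$$\sum_{i=1}^k\frac{\alpha_i^2}{n_i}\Big[K(\sigma_i,\ell_i)\,\sigma_i^2+\gamma^2(\ell_i)\Big].\tag{2}$$

(b) Take $\alpha_i=W_i$, and fix $k$, the $W_i$ and $\epsilon$. Let $\bar\sigma=\sum W_i\sigma_i$, $\ell=\log(1+(e^\epsilon-1)N/\eta)$ and $K=K(\bar\sigma,\ell)$. If $\eta/N\to0$, $\eta/K\to\infty$ and $KL\bar\sigma^2\to\infty$, then
$$\min_{\sum n_i=\eta}\mathcal V=(1+o(1))\,K\bar\sigma^2/\eta .$$
This value is attained asymptotically by Neyman allocation, $n_i=\eta W_i\sigma_i/\bar\sigma+O(1)$, rounded so that every $n_i\ge6$.

*Proof Sketch.* Information bounds add across strata. The function $K$ varies slowly, so it is asymptotically the same in all strata that contribute.

Expression (2) is CPA's Discrete Laplace objective with each $\sigma_i^2$ multiplied by $K(\sigma_i,\ell_i)$. Their objective requires integer responses. Theorem 8 identifies the cost of extending it to real responses.

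## 5 Comparison with Other Designs

### 5.1 Averages of Unbiased Reports

Suppose a real-valued report satisfies $E[Z\mid y]=y$, and let $v=\sup_y\operatorname{Var}(Z\mid y)$. The sample mean shows that $V_n\le\sigma^2+v$ for every $\sigma$. At $\sigma^2=L^{-2/3-a}$ with small fixed $a>0$, we have $K=1+9a/2$ for large $\ell$. Theorem 5(b) then gives $v\ge L^{-2/3-o(1)}$.

Point masses belong to every $\mathcal P(\sigma)$, so the sample mean has worst-case variance at least $v/n$, however small $\sigma$ is. At $\sigma^2=1/L$, digit sampling improves on every such design by a factor of at least $L^{1/3-o(1)}$.

### 5.2 The Cost of Neyman Allocation

Take two equal strata in the setting of Theorem 8(b), with $\sigma_1=x\sigma_2$ for a fixed $x>0$ and $\sigma_2=o(1/\ell)$. Under Laplace or TuLap noise, the noise dominates and proportional allocation is asymptotically optimal. Neyman allocation then inflates the variance by a factor tending to $(1+x)^2/(4x)$, which can be arbitrarily large.

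With optimal mechanisms the same ratio tends to one. In this regime, the inflation is caused by the choice of mechanism and estimator.

### 5.3 Two Rounds

**Proposition 9.** Suppose that $L\sigma^2\to\infty$ and $n/K\to\infty$. Allow a second group of respondents to use a locally $\ell$-DP mechanism chosen from the reports of a first group. Then some unbiased estimator has worst-case variance at most $(1+o(1))\sigma^2/n$.

No unbiased estimator has worst-case variance below the non-private value $\sigma^2/n$. Thus $K$ is exactly the asymptotic price of fixing the questionnaire in advance. At $\sigma^2=\ell e^{-\ell}$, this price is $(1+o(1))\log_3\ell$.

## 6 Discussion

We have determined the optimal worst-case variance in CPA's model up to universal constants, and its leading constant when the sampling term dominates.

The results have several limitations. The constants $C_\delta$ are large, so we do not claim that Algorithm 1 beats the staircase mechanism at moderate budgets. We do not identify the constant multiplying $\gamma^2$. Biased estimators may do better when $n\sigma^2=O(K)$. Finally, the lower bound uses the nominal local guarantee and does not cover surveys that keep only the central one.

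Natural next steps are to tune the windows for moderate $\ell$, and to find the analogue of $\kappa$ for vector responses or under higher moment bounds.

## Appendix A: Proofs and Technical Details

### A.1 Regularity of $\kappa$

The function $\kappa$ is nonincreasing and lies within $1$ of $\log_3(1/\beta)$ on $(0,1/3]$. Its definition also gives

$$|\kappa(\beta)-\kappa(\beta')|\le\tfrac32|\log(\beta/\beta')|.\tag{3}$$

The logarithm is 1-Lipschitz on $[1,\infty)$. Hence, for $\ell,\ell'\ge1$,

$$|K(\sigma,\ell)-K(\sigma',\ell')|\le3|\ell-\ell'|+3|\log(\sigma/\sigma')|.\tag{4}$$

**Lemma A.1.** If $\ell\to\infty$, $\ell'/\ell\to1$, $b,b'\ge1$ and $|b-b'|\le\log\ell$, then $\kappa(b'/\ell')/\kappa(b/\ell)\to1$.

*Proof.* Apply (3). If $b\ge\sqrt\ell$, the two values differ by $o(1)$, and both are at least $1$. Otherwise they differ by $O(\log\log\ell)$, while $\kappa(b/\ell)\ge\frac12\log_3\ell-1$. ∎

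### A.2 A Heat-Flow Inequality

Let $\Lambda:(0,\infty)\to\mathbb R$ be the piecewise linear function with $\Lambda(3^j\ell)=j$ for $j\in\mathbb Z$, and let $\rho$ be its right derivative. Then $\rho$ is positive and nonincreasing, and

$$\Lambda(3s)=\Lambda(s)+1,\qquad\rho(s/3)=3\rho(s),\qquad\rho(s)\le\frac3{2s}.\tag{5}$$

For $b\le\ell/3$ we also have $\int_b^\ell\rho=\kappa(b/\ell)$.

Write $\langle\cdot\rangle$ for the average over $x\in[0,2]$, and let $G$ be standard normal.

**Lemma A.2.** Let $f:\mathbb R\to[0,1]$ be measurable and 2-periodic. Let $\tau_s=\tau_0e^{-s}$ with $\tau_0>0$, and let $u(x,s)=Ef(x+\sqrt{\tau_s}\,G)$. Then, for $0<b\le\ell$,

$$\int_b^\ell\rho(s)\Big\langle\frac{\tau_s\,u_x^2}{u+e^{-s}}\Big\rangle ds\le(1+\rho(b))\,\langle f\rangle .$$

*Proof.* We may assume $\langle f\rangle>0$. Then $u$ is smooth, $0<u\le1$ and $\langle u\rangle=\langle f\rangle$. Writing $\tau=\tau_s$, we have $\partial_su=-\frac\tau2u_{xx}$. Put $H=-\log u\ge0$ and $\mathcal E=\tau u_x^2/u$.

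*Step 1: the Li–Yau inequality.* With $f$ evaluated at $x+\sqrt\tau G$, we have $\sqrt\tau\,u_x=E[Gf]$ and $\tau u_{xx}=E[(G^2-1)f]$. Cauchy–Schwarz gives $(E[Gf])^2\le E[f]\,E[G^2f]$. Therefore

$$\mathcal E\le u+\tau u_{xx},\qquad\text{and so}\qquad\langle\mathcal E\rangle\le\langle f\rangle.\tag{6}$$

*Step 2: a potential.* For $h\ge0$ and $r>0$, let

$$\Gamma^0(h,r)=\Big(\Lambda(r)-\Lambda\big(\tfrac{r+2h}3\big)\Big)_+ .$$

By (5), $0\le\Gamma^0\le1$. The function vanishes for $h\ge r$. For $h<r$, away from its breakpoints,

$$\partial_r\Gamma^0=\rho(r)-\tfrac13\rho\big(\tfrac{r+2h}3\big)\ge\rho(r)-\tfrac13\rho\big(\tfrac r3\big)=0,\qquad\partial_r\Gamma^0-\tfrac12\partial_h\Gamma^0=\rho(r).$$

Define $\Gamma(h,s)=\int_0^\infty\Gamma^0(h,s+y)e^{-y}dy$. The function $\Gamma^0$ is Lipschitz when $r$ is bounded away from zero. It is $C^1$ near $(h,s+y)$ for all but countably many $y$. By dominated convergence, $\Gamma$ is $C^1$, with $0\le\Gamma\le1$, $\Gamma_s\ge0$ and

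$$Q(h,s):=\Gamma_s-\tfrac12\Gamma_h=\int_{\max(h,s)}^\infty\rho(r)e^{s-r}dr .$$

The function $Q$ is continuous, and it is nonincreasing in $h$.

*Step 3: differentiation along the flow.* Let $\Psi(s)=\langle u\,\Gamma(H,s)\rangle$, which lies in $[0,\langle f\rangle]$. Using $\Gamma_s\ge0$ and (6),

$$\Psi'(s)=\Big\langle-\tfrac\tau2u_{xx}(\Gamma-\Gamma_h)+u\,\Gamma_s\Big\rangle\ge\langle\mathcal E\,\Gamma_s\rangle-\tfrac12\langle\tau u_{xx}\Gamma\rangle-\langle\tau u_{xx}Q\rangle .$$

For any $C^1$ function $\varphi$, integration by parts gives $-\langle\tau u_{xx}\varphi(H)\rangle=-\langle\mathcal E\varphi'(H)\rangle$. The second term on the right therefore equals $-\frac12\langle\mathcal E\Gamma_h\rangle$. The third is nonnegative, because $Q(\cdot,s)$ is a locally uniform limit of smooth nonincreasing functions. Hence $\Psi'\ge\langle\mathcal EQ\rangle$, and

$$\int_b^\ell\langle\mathcal E\,Q(H,s)\rangle\,ds\le\langle f\rangle.\tag{7}$$

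*Step 4: comparison of weights.* We have $\tau u_x^2/(u+e^{-s})\le\mathcal E\min(1,e^{s-H})$. Let $\zeta(s)=\int_0^\infty(\rho(s)-\rho(s+y))e^{-y}dy$. Since $\rho$ is nonincreasing,

$$\rho(s)\min(1,e^{s-H})=\int_{\max(H,s)}^\infty\rho(s)e^{s-r}dr\le Q(H,s)+\zeta(s).$$

Also $\int_b^\ell(\rho(s)-\rho(s+y))\,ds\le\int_b^{b+y}\rho\le y\rho(b)$, so $\int_b^\ell\zeta\le\rho(b)$. Combining these facts with (6) and (7) proves the lemma. ∎

### A.3 Proof of Theorem 6

We use two standard inequalities for a regular family with mean $\mu(\theta)$ and total Fisher information $I(\theta)$.

- **Cramér–Rao.** An unbiased estimator satisfies $\operatorname{Var}(\hat\mu)\,I\ge(\mu')^2$.
- **Van Trees** (Gill and Levit, 1995). Under the squared-cosine prior on an interval of length $w$, every estimator has Bayes risk at least $(E\mu')^2/(EI+4\pi^2/w^2)$.

All report densities below are bounded away from $0$ and $\infty$ and have bounded continuous derivatives in the parameter, so both inequalities apply. Information adds over respondents and averages over the seed. It therefore suffices to bound the information in one report from one mechanism $R$.

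**Part (i).** Let $R_y=R(\cdot\mid y)$ for $y\in\{0,1\}$. By privacy, $Q_y=(LR_y-R_{1-y})/(L-1)$ is a probability measure, and $R_y=(LQ_y+Q_{1-y})/(L+1)$. On binary inputs, $R$ is thus a post-processing of binary randomized response (Kairouz et al., 2015).

It follows that the information about a Bernoulli parameter $p$ is at most $1/(p(1-p)+\gamma^2/2)$. Apply Cramér–Rao at the point $p_0\le\frac12$ with $p_0(1-p_0)=\sigma^2$.

**Part (ii).** We may assume $b>21$.

*The hard family.* Put $a=\rho(b)\le3/(2b)$ and $v=\sigma^2/(1+a)$. Let $\Pi$ be the probability law on $[b,\ell]$ with density $\rho/\kappa$, and let $\tau_s=ve^{\ell-s}$. Since $b\ge\log(L\sigma^2)$, we have $\tau_s\le e^{b-s}$. Hence

$$\int\tau_s\,d\Pi\le a,\qquad\int\sqrt{\tau_s}\,d\Pi\le2a.\tag{8}$$

For $|\theta|\le1$, generate $X$ as follows. Draw $s\sim\Pi$. With probability $e^{s-\ell}$ set $X=\theta\tau_s+\sqrt{\tau_s}\,G$, and otherwise set $X=0$.

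Let $\omega(x)=\operatorname{dist}(x,2\mathbb Z)\in[0,1]$, and let $P_{x,\theta}$ be the law of $\omega(x+X)$. The map $\omega$ is 1-Lipschitz, so

$$\operatorname{Var}(P_{x,\theta})\le EX^2=v\Big(1+\theta^2\!\int\tau_s\,d\Pi\Big)\le\sigma^2 .$$

Thus $P_{x,\theta}\in\mathcal P(\sigma)$.

*The mean.* The mean $\mu_x(\theta)$ of $P_{x,\theta}$ has $\theta$-derivative

$$\mu_x'(\theta)=v\int E\,\omega'(x+\theta\tau_s+\sqrt{\tau_s}\,G)\,d\Pi .$$

The function $\omega'=\pm1$ changes sign only at integers, so $\langle\omega'(x)\omega'(x+z)\rangle\ge1-2|z|$ for every $z$. By (8),

$$\langle\omega'(x)\,\mu_x'(\theta)\rangle\ge v(1-6a)\ge(1-7a)\sigma^2>0.\tag{9}$$

*The information.* Let $\nu=R(\cdot\mid0)$. There are a jointly measurable density $q(z\mid y)$ with respect to $\nu$ and a measurable function $m(z)\in[1/L,1]$ such that $m\le q(\cdot\mid y)\le Lm$ for all $y$.

To construct them, take refining finite partitions that generate the $\sigma$-field. Let $q_j(z\mid y)=R(A\mid y)/\nu(A)$ on the cell $A\ni z$, with value $1$ on null cells. Set $q=\limsup_jq_j$ and $m=\limsup_j\inf_yq_j$. Martingale convergence shows that $q$ is a density, and privacy gives the bounds.

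Write $q(z\mid\omega(x))=Lm(z)\,(L^{-1}+f_z(x))$. Then $f_z$ is 2-periodic with values in $[0,1]$, and $\int Lm(z)\langle f_z\rangle\,d\nu\le1$. Let $u$ be the smoothing of $f_z$ from Lemma A.2, evaluated at $(x+\theta\tau_s,s)$. The density $p(z)$ of the report under $P_{x,\theta}$ satisfies

$$p\ge Lm\int e^{s-\ell}\,(u+e^{-s})\,d\Pi,\qquad\partial_\theta p=Lm\int e^{s-\ell}\,\tau_su_x\,d\Pi .$$

By Cauchy–Schwarz and the identity $e^{s-\ell}\tau_s=v$,

$$\frac{(\partial_\theta p)^2}{p}\le Lm\,v\int\frac{\tau_su_x^2}{u+e^{-s}}\,d\Pi .$$

Averaging over $x$ removes the shift $\theta\tau_s$. Now apply Lemma A.2, integrate over $z$ and sum over respondents. The total information satisfies

$$\langle I_x(\theta)\rangle\le nv(1+a)/\kappa=n\sigma^2/\kappa.\tag{10}$$

*Conclusion.* By (9), $\langle\mu_x'(0)^2\rangle\ge(1-7a)^2\sigma^4\ge(1-21/b)\sigma^4$. Comparing with (10), there is an $x$ with $\mu_x'(0)\ne0$ and

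$$\mu_x'(0)^2\ge(1-21/b)\,\frac{\kappa\sigma^2}n\,I_x(0).$$

Cramér–Rao gives the first claim.

For the second, let $\mathcal R$ be the worst-case risk of any estimator. Van Trees on $[-1,1]$ gives $\mathcal R\,(EI_x+\pi^2)\ge(E\mu_x')^2$ for each $x$. Average over $x$, and use (9) and (10). ∎

In both Cramér–Rao arguments, the family depends on the mechanisms but not on the estimator. Section A.6 uses this fact.

### A.4 Proof of Theorem 7

**Lemma A.3.** For each $c\in h_d\mathbb Z\cap[0,1]$ there are functions $\psi_0,\dots,\psi_{d-1}$ on $\mathbb R$ such that:

1. $\psi_i(y)$ depends only on digits $i+1$ and $i+2$ of $y$;
2. $|\psi_i|\le h_i$, and $\psi_i(y)=0$ whenever $|y-c|\le h_i/8$;
3. $\sum_i\psi_i(y)=y-c$ for all $y\in h_d\mathbb Z\cap[0,1]$.

*Proof.* Let $a_i$ be the multiple of $h_{i+1}$ with $c-a_i\in[h_i/4,3h_i/4)$. Let

$$r_i(y)=y-h_i\lfloor(y-a_i)/h_i\rfloor ,$$

which is the point of $y+h_i\mathbb Z$ in $[a_i,a_i+h_i)$. Put $\psi_i=r_i-r_{i+1}$.

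The function $\psi_i$ is $h_i$-periodic and constant on the half-open cells of the grid $h_{i+2}\mathbb Z$. This proves property 1.

Since $|r_i-c|\le3h_i/4$, we have $|\psi_i|\le9h_i/8$. Since $\psi_i$ is a multiple of $h_i/2$, it follows that $|\psi_i|\le h_i$. Also $r_i(y)=y$ whenever $|y-c|\le h_i/4$. This proves property 2.

For $y\in h_d\mathbb Z\cap[0,1]$ we have $r_0(y)=y$ and $r_d(y)=c$. The sum telescopes, which proves property 3. ∎

*Properties of the windows.* Each $T_j$ is a union of at most three intervals and lies in $[t_j,\infty)$. Its length is $2\cdot3^jB+1$ for $j\le J-2$, is $2\cdot3^{J-1}B$ for $j=J-1$, and is $2D/3$ for $j=J$. In every case,

$$|T_j|\le2D/3+1,\qquad|T_j|-2t_j\le2(B+1-j).\tag{11}$$

Every point of $[0,t_{J+1})$ is covered with expected total weight one. Writing $P_j$ and $E_j$ for conditioning on $F=j$, we obtain

$$\sum_jw_j\,P_j(i\in S)=1\qquad(0\le i<d).\tag{12}$$

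*The decoder.* Round $c$ down to $c'\in h_d\mathbb Z$, and take the functions $\psi_i$ of Lemma A.3 for $c'$. The sum $\phi_S=\sum_{i\in S}\psi_i$ is a function of the sampled digit string. With $\hat\phi_S$ as in Lemma 3, define

$$g_c(Z)=c'+\frac{w_F}{p_F}\,\hat\phi_S .$$

By (12) and Lemma A.3, $E[g_c\mid\tilde y]=\tilde y$, so the decoder is unbiased. Moreover,

$$E[(g_c-c')^2\mid\tilde y]=\sum_j\frac{w_j^2}{p_j}E_j\big[\phi_S(\tilde y)^2\big]+\sum_j\frac{w_j^2}{p_j}E_j\big[\operatorname{Var}(\hat\phi_S\mid S,\tilde y)\big].\tag{13}$$

*The second sum in (13).* Given $F=j$, the set $S$ consists of at most three runs and has at most $|T_j|+3$ elements. The string therefore has at most $|T_j|+6$ digits. Since $L\ge2$, (11) gives

$$\lambda\le2^{|T_j|+7}/L\le2^{2M+8}.$$

Every element of $S$ is at least $t_j-M$, so $\|\phi_S\|_\infty\le8\cdot2^{M-t_j}$. By Lemma 3, (11) and the identity $4^B=4^ML^\beta$, the conditional variance is at most $C_M4^{-j}L^{\beta-1}$. Here $C_M$ denotes a constant depending only on $M$.

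Since $w_j\le1$ and $p_j\ge2^{-j-1}/M$, the second sum is at most $C_ML^{\beta-1}$.

*The first sum in (13).* We have $w_j/p_j\le\kappa'/(1-1/M)$. By (12),

$$\sum_jw_jE_j[\phi_S^2]=(\tilde y-c')^2-\sum_{i,i'}\psi_i\psi_{i'}\,\chi_{ii'},\qquad\chi_{ii'}=\sum_jw_jP_j(i\in S,\ i'\notin S).$$

Equation (12) also shows that $\chi$ is symmetric. We claim that $\chi_{ii'}\le5|i-i'|/M$.

Let $i<i'$. The event in the definition of $\chi_{ii'}$ requires an integer $l\in[i,i')$ with $l\in S$ and $l+1\notin S$. Then $(l+U,l+1+U]$ contains a right endpoint of $T_j$. For a given endpoint, this has probability at most $1/M$, and it is impossible unless the endpoint lies in $(l,l+M+1]$.

The right endpoints of $T_0,\dots,T_{J-2}$ are more than $2M$ apart, so at most one lies in that interval. The last two windows have at most four right endpoints in total. A union bound over $l$ proves the claim.

Let $i_0$ be the first index with $h_{i_0}<8|\tilde y-c'|$; if there is none, all $\psi_i$ vanish. By Lemma A.3, $\psi_i=0$ for $i<i_0$, and $|\psi_{i_0+r}|\le8\cdot2^{-r}|\tilde y-c'|$. Thus

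$$\sum_{i,i'}|i-i'|\,|\psi_i\psi_{i'}|\le C(\tilde y-c')^2 .$$

The first sum in (13) is therefore at most $(1+C/M)\,\kappa'(\tilde y-c')^2$.

*Rounding.* We have $|c-c'|\le h_d$ and $|\tilde y-c'|\le|y-c|+2h_d$. Since $d\ge J+\frac{1-\beta}2\log_2L$ and $\kappa'\le J+1$, we also have $\kappa'h_d^2\le8L^{\beta-1}$. Applying $(x+z)^2\le(1+1/M)x^2+(1+M)z^2$ twice gives

$$E[(g_c-c)^2\mid y]\le(1+C/M)\,\kappa(\beta)\,(y-c)^2+C_ML^{\beta-1}.$$

Choose $M\ge\max(2,C/\delta)$. ∎

### A.5 Proof of Theorem 5

**Lower bounds.** For (a), take $b=\max(b_0,42)$. By (3), $\kappa(b/\ell)\ge K-6$. Theorem 6 gives $V_n\ge\frac12(K-6)\sigma^2$, by part (ii) if $b\le\ell/3$ and by part (i) otherwise. Part (i) also gives $V_n\ge\sigma^2+\gamma^2/2$. The larger of these two bounds is at least $(K\sigma^2+\gamma^2)/8$.

For (b), take $b=\max(b_0,\log\ell)$. Lemma A.1 gives $\kappa(b/\ell)\sim K$. Use Theorem 6(ii) if $b\le\ell/3$, and Theorem 6(i) otherwise. This yields

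$$V_n\ge(1-o(1))K\sigma^2\quad\text{as }\ell\to\infty,\text{ uniformly in }n\text{ and }\sigma.\tag{14}$$

For (c), the same choice works when $b\le\ell/3$. Otherwise $K=1$ for large $\ell$. In that case, apply van Trees to Bernoulli laws with $p\in[(1-\delta)p_0,p_0]$. Since $p_0\ge\sigma^2$, the risk is at least

$$\Big(\frac n{(1-\delta)\sigma^2}+\frac{4\pi^2}{\delta^2\sigma^4}\Big)^{-1}=(1-\delta-o(1))\frac{\sigma^2}n .$$

Let $\delta\to0$.

**Upper bounds.** If $\ell<1$, randomly round each response to $\{0,1\}$ and use Lemma 3. The variance per respondent is at most $\frac14+8\gamma^2\le C\gamma^2$. From now on, assume $\ell\ge1$.

*A first center.* Five respondents randomly round to a grid of spacing $1/\lceil L^{3/5}\rceil$ and apply randomized response. Each takes the uniform branch with probability at most $CL^{-2/5}$. Let $c_0$ be the median of the five reports.

With probability at least $1-CL^{-6/5}$, at least three reports take the truthful branch, and $c_0$ then lies within their range. Therefore

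$$E(c_0-\mu)^2\le5\sigma^2+CL^{-6/5}.\tag{15}$$

*Decoding a batch.* All other respondents run Algorithm 1. Let $c\in[0,1]$ be independent of a batch of $n'$ reports. By Theorem 7, the average of $g_c$ over the batch is unbiased given $c$, for every law. On $\mathcal P(\sigma)$, its variance is at most

$$\frac{(1+\delta)\,\kappa(\beta)\,\big(\sigma^2+E(c-\mu)^2\big)+C_\delta L^{\beta-1}}{n'}.\tag{16}$$

*Part (a).* Take $\delta=1$, $\beta=\min(1/3,b_0/\ell)$, $c=c_0$ and $n'=n-5\ge n/6$. Then $\kappa(\beta)=K$, $L^{\beta-1}\le\sigma^2+e/L$ and $KL^{-6/5}\le C/L$. Since $1/L\le\gamma^2$, the bound follows from (15) and (16).

*Parts (b) and (c).* Fix $\delta$. Take $b=\max\{1,b_0-\log(C_\delta/\delta)\}$ and $\beta=\min(1/3,b/\ell)$. Lemma A.1 gives $\kappa(\beta)\sim K$, and

$$C_\delta L^{\beta-1}\le\delta\sigma^2+eC_\delta/L\le(\delta+o(1))K\sigma^2 .$$

Decode $n_1=\lceil\sqrt{nK}\rceil$ reports with center $c_0$, and clip their average to $[0,1]$ to obtain $c_1$. By (15) and (16),

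$$E(c_1-\mu)^2=O(K\sigma^2/n_1)=o(\sigma^2).$$

Decode the remaining $(1-o(1))n$ reports with center $c_1$. By (16), their average has variance at most $(1+2\delta+o(1))K\sigma^2/n$. Let $\delta\to0$.

No mechanism depends on another report, so this is a one-round survey. ∎

### A.6 Proof of Theorem 8

**Part (a).** For the upper bound, combine the independent stratum estimators of Theorem 5(a).

For the lower bound, choose in each stratum the one-parameter family from Section A.3 that gives its bound. Given the seed, the scores of different strata are independent and have mean zero. The information matrix is therefore diagonal, and the multivariate Cramér–Rao inequality gives

$$\operatorname{Var}(\hat\mu)\ge\sum_i\alpha_i^2(\mu_i')^2/I_i .$$

Hence the lower bounds of Theorem 5(a) add across strata, as do the bounds (14).

**Part (b).** Put $x_i=\sigma_i/\bar\sigma$, $\nu_i=n_i/\eta$ and $K_i=K(\sigma_i,\ell_i)$. The $x_i$ and $\nu_i$ are bounded, so by passing to subsequences we may assume that they converge. We have $\ell\to\infty$ and

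$$\ell-O(1)\le\ell_i\le\ell+\log(1/\nu_i).\tag{17}$$

Call stratum $i$ *active* if $\lim x_i>0$. If $i$ is active and $\lim\nu_i>0$, then Lemma A.1 gives $K_i\sim K$.

For any allocation, (14) gives

$$\frac{\eta\,\mathcal V}{K\bar\sigma^2}\ge(1-o(1))\sum_{i\text{ active}}\frac{W_i^2x_i^2}{\nu_i}\cdot\frac{K_i}K .$$

Suppose that $\nu_i\to0$ for an active stratum. By (4), (17) and $K_i\ge1$, we have $K/K_i=O(\log(1/\nu_i))$, so the right side diverges. Otherwise, Cauchy–Schwarz and $\sum W_ix_i=1$ show that the right side is at least $1-o(1)$.

Now take Neyman allocation, which is feasible because $\eta/N\to0$. By Theorem 5(b), an active stratum contributes $(1+o(1))W_ix_iK\bar\sigma^2/\eta$.

For an inactive stratum, $n_i\ge\max\{6,\eta W_ix_i-O(1)\}$ implies $1/\nu_i=O(1/x_i)$. By (4) and (17), $K_i\le K+O(\log(1/x_i))$. Theorem 5(a) then bounds its contribution by

$$O\big(x_i\log(1/x_i)\big)\frac{K\bar\sigma^2}\eta+C\,\frac{W_i^2\gamma^2(\ell_i)}{n_i}.$$

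The first term is $o(K\bar\sigma^2/\eta)$ because $x_i\to0$. By (1), the second is $O(1/(\eta L))$, which is also $o(K\bar\sigma^2/\eta)$. Summing over strata completes the proof. ∎

### A.7 Proof of Proposition 9

In the first round, apply the estimator of Theorem 5(a) to $\lceil\sqrt{nK}\rceil$ respondents, and clip it to $[0,1]$. This gives a center $c$ with $E(c-\mu)^2=o(\sigma^2)$.

Fix $\delta>0$, and let $j^*$ be the least integer with $(1+\delta)^{-j^*}\le L^{-1/2}$. Each remaining respondent randomly rounds $y-c$ to a point $\tilde z$ of the grid

$$\mathcal G=\{0\}\cup\{\pm(1+\delta)^{-j}:0\le j\le j^*\}$$

and reports its randomized response $Z$. Here $\lambda=O_\delta(\ell/L)\to0$.

The grid is symmetric, so $c+(1+\lambda)Z$ is unbiased for $y$. Since $\tilde z^2\le(1+\delta)^2(y-c)^2+1/L$,

$$E\big[(1+\lambda)^2Z^2\mid\tilde z\big]=(1+\lambda)\Big(\tilde z^2+\frac{\sum_{z\in\mathcal G}z^2}{L-1}\Big)\le(1+o(1))(1+\delta)^2(y-c)^2+O_\delta(1/L).$$

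Because $L\sigma^2\to\infty$, the average of the second-round estimates has variance at most $((1+\delta)^2+o(1))\sigma^2/n$. Let $\delta\to0$ sufficiently slowly. ∎
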